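# The Low-Rate Limit of Two Strongly Correlated Integrate-and-Fire Neurons in Closed Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the spike correlations of two unconnected leaky integrate-and-fire neurons in the weak-noise limit, where firing rates are low. The neurons have subthreshold mean input, no refractory period, and white noise inputs with correlation $0<c<1$. They may differ in all parameters. Below a critical correlation, the stationary Fokker-Planck equation reduces to diffraction by a wedge. This gives the count covariance and the Laplace transform of the correlogram peak in elementary functions, prefactors included. Above the critical correlation, apart from finitely many values of $c$, the central peak is replaced by sharp peaks at explicit lags, all on one side. For identical neurons, one formula gives the correlation coefficient with a relative error that vanishes uniformly in $c$. We also determine which neuron tends to fire first in this limit. For equal membrane time constants it is the more active one. Otherwise the order can reverse as $c$ grows, and it can be cyclic among three neurons.

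## I. Introduction

Neighbouring cortical neurons can have strongly correlated membrane potentials while firing only rarely [1]. The standard model of this situation is a pair of leaky integrate-and-fire (LIF) neurons that share a fraction $c$ of their white noise input. For small $c$, linear response theory gives the output correlation explicitly [2]. Deniz and Rotter [3] treated large $c$ by expanding the two-dimensional Fokker-Planck equation in products of one-neuron eigenfunctions and solving the truncated system numerically. They found that linear response is least adequate at low rates, and that unequal neurons have correlograms whose asymmetry grows with $c$. Here we solve the low-rate limit of their model in closed form. The solution gives precise versions of both observations and shows a transition from synchronous to sequential firing.

Other treatments of this model at strong correlation use numerical methods or approximate the voltages by a free Gaussian process [4]. Analytical results exist for slow synapses [5] and for level crossings of smooth Gaussian processes without reset [6,7]. In the latter models the cell with the lower threshold tends to fire first, and Burak et al. [7] saw the same in simulations of sparsely firing LIF neurons. The exponential orders found below are the usual ones for bivariate Gaussian tails. The difficulty lies in the prefactors and the time course. For joint extremes of rough Gaussian processes, the prefactor factorizes when the cross-covariance is smooth [8], which it is not here. For correlated Brownian motions, Dębicki, Ji and Rolski [9] found transitions between asymptotic regimes and a prefactor defined only as a limit. Our calculation also evaluates their constant.

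Several of our tools are classical. The heat kernel of a wedge has long been used for first passages and maxima of correlated Brownian motions [10]. Conditioning on a high value and rescaling the nearby path is due to Pickands [11], and most likely voltage paths before a spike were studied in [12]. The main text states the results, and the appendices prove them.

## II. Model and Theory

The membrane potentials obey

$$dV_a=-\lambda_aV_a\,dt+\varepsilon\,dW_a-\theta_a\,dN_a,\qquad a=1,2. \tag{1}$$

Here $\lambda_a=1/\tau_a$, and $W_1,W_2$ are standard Brownian motions with correlation $0<c<1$. The spike count $N_a$ increases by one whenever $V_a$ reaches the threshold $h_a$, so the reset value is $h_a-\theta_a$, with $\theta_a>0$. Each voltage is measured from the mean it would have without a threshold, in units that make the two noise amplitudes equal.

**Throughout, $h_a>0$, and $\varepsilon\to0$ with $\tau_a,h_a,\theta_a$ fixed.** The dimensionless thresholds of [3] and the firing rates are

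$$x_a=\frac{h_a\sqrt{\lambda_a}}{\varepsilon},\qquad r_a\sim\frac{\lambda_ax_a}{\sqrt\pi}\,e^{-x_a^2}. \tag{2}$$

We label the neurons so that $x_1\le x_2$, and we fix any stationary state of the pair.

Put $\Lambda=\mathrm{diag}(\lambda_1,\lambda_2)$, $\Sigma=\begin{pmatrix}1&c\\c&1\end{pmatrix}$ and $\mathcal L=-\Lambda v\cdot\nabla+\frac{\varepsilon^2}{2}\nabla\cdot\Sigma\nabla$. Let $\nu_1(dv)$ be the rate of spikes of neuron 1 at which $V_2\in dv$, and define $\nu_2$ symmetrically. These are the fluxes through the two thresholds. The stationary Fokker-Planck equation, with its boundary conditions, has the weak form

$$E\,\mathcal LF(V)=\int[F(h_1,v)-F(h_1-\theta_1,v)]\,\nu_1(dv)+\int[F(v,h_2)-F(v,h_2-\theta_2)]\,\nu_2(dv). \tag{3}$$

Without thresholds the voltages would have covariance $\varepsilon^2\Gamma$, where $\Gamma_{ij}=\Sigma_{ij}/(\lambda_i+\lambda_j)$. Define

$$k=\Gamma^{-1}h,\qquad b=\Lambda h,\qquad b^*=\Gamma\Lambda k,\qquad \mathcal N=\frac{e^{-h\cdot k/(2\varepsilon^2)}}{2\pi\sqrt{\det\Gamma}}. \tag{4}$$

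The vector $b$ is the drift away from the corner $h$, and $b^*$ is the velocity with which the free process typically arrives there. One always has $k_2>0$, while $k_1>0$ holds exactly when $c$ is below

$$c_1=\frac{x_1}{x_2}\cdot\frac{\tau_1+\tau_2}{2\sqrt{\tau_1\tau_2}}. \tag{5}$$

This number does not depend on $\varepsilon$. It equals 1 for identical neurons.

In the norm $\|z\|=(z\cdot\Sigma^{-1}z)^{1/2}$ the noise is isotropic, and the positive quadrant is a wedge of angle $\alpha$. We put

$$\alpha=\arccos(-c),\qquad \gamma=\pi/\alpha\in(1,2). \tag{6}$$

Each point of the open quadrant is uniquely of the form $z_a=\|z\|\sin\vartheta_a$ with $\vartheta_a>0$ and $\vartheta_1+\vartheta_2=\alpha$. From $\Lambda\Gamma+\Gamma\Lambda=\Sigma$ we get $b+b^*=\Sigma k$. Since $k\cdot b=k\cdot b^*$, it follows that $\|b\|=\|b^*\|=:\kappa$. For $c<c_1$ both vectors lie in the open quadrant, and we define their angles by

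$$b_a=\kappa\sin\varphi_a,\qquad b^*_a=\kappa\sin\varphi_a^*,\qquad \varphi_1+\varphi_2=\varphi_1^*+\varphi_2^*=\alpha .$$

**Theorem 1.** *Let $0<c<\min(1,c_1)$. The law of $Z=(h-V)/\varepsilon^2$, divided by $\varepsilon^2\mathcal N$, converges vaguely to the measure on the quadrant with density*

$$p(z)=4\gamma\,e^{b\cdot\Sigma^{-1}z}\sum_{n\ge1}I_{n\gamma}(\kappa\|z\|)\,\sin(n\gamma\vartheta_1)\,\sin(n\gamma\varphi_1^*), \tag{7}$$

*where $I_\mu$ is the modified Bessel function.*

## III. Spike Train Correlations

Let $\mathcal C(dt)$ be the mean number, per unit time, of spike pairs with lag $t_2-t_1\in dt$. This is the cross-covariance plus the constant $r_1r_2$, and positive lags mean that neuron 1 fires first. Define

$$G_{12}(s)=\int_0^\infty e^{-st}\,\mathcal C(dt),\qquad G_{21}(s)=\int_{-\infty}^0e^{st}\,\mathcal C(dt),$$

$$D_{ij}=\lim_{T\to\infty}\frac{\mathrm{Cov}(N_i(T),N_j(T))}{T},\qquad \rho=\frac{D_{12}}{\sqrt{D_{11}D_{22}}}.$$

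Appendix A shows that $D_{aa}\sim r_a$.

Let $T_\gamma(\xi)=\cos(\gamma\arccos\xi)$, continued to $\xi>1$ as $\cosh(\gamma\,\mathrm{arcosh}\,\xi)$, and put

$$H_a(s)=\frac{\gamma\sqrt{1-c^2}\,\sin\gamma\varphi_a^*}{\cos\gamma\varphi_a^*+T_\gamma\!\Big(c\cos\varphi_a+\sqrt{1-c^2}\sqrt{\sin^2\varphi_a+2s/\kappa^2}\Big)}. \tag{8}$$

**Theorem 2 (synchronous firing).** *Let $0<c<\min(1,c_1)$. For every $s>0$,*

$$G_{12}(s/\varepsilon^2)\sim\mathcal NH_2(s),\qquad G_{21}(s/\varepsilon^2)\sim\mathcal NH_1(s). \tag{9}$$

*Moreover $D_{12}\sim\mathcal N\,[H_1(0)+H_2(0)]$, that is,*

$$D_{12}\sim\mathcal N\gamma\sqrt{1-c^2}\,\sum_{a=1}^2\frac{\sin\gamma\varphi_a^*}{\cos\gamma\varphi_a^*-\cos\gamma(\pi-\varphi_a)}. \tag{10}$$

*The convergence is locally uniform in $c$.*

Thus a central peak of width of order $\varepsilon^2$ accounts for the whole covariance, and (8) determines its limiting shape. The sum in (10) has the form of Keller's diffraction coefficient for a wedge [13]. For identical neurons all four angles equal $\alpha/2$, and

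$$\rho\sim\frac{2\gamma}{\sqrt\pi\,|\sin\pi\gamma|}\;\frac1x\,\exp\Big(-x^2\,\frac{1-c}{1+c}\Big). \tag{11}$$

If $c_1<1$, the prefactor in (10) diverges as $c\uparrow c_1$. To describe larger $c$, define $c_j$ for $j\ge2$ as the unique root above $c_{j-1}$ of

$$\frac{c_j}{c_1}=1+\frac{\theta_1}{h_1}\sum_{i<j}\Big(\frac{c_i}{c_j}\Big)^{\tau_2/\tau_1}. \tag{12}$$

The sequence tends to infinity, since otherwise the right side would diverge while the left stayed bounded.

**Theorem 3 (sequential firing).** *Let $c<1$ and $c_m<c<c_{m+1}$ for some $m\ge1$. Put $d_j=\tau_2\ln(c/c_j)$. The restriction of $\mathcal C/r_2$ to $[-1/\varepsilon,1/\varepsilon]$ converges weakly to $\delta_{d_1}+\dots+\delta_{d_m}$, and*

$$D_{12}\sim m\,r_2,\qquad\rho\sim m\sqrt{r_2/r_1}.$$

*All but a vanishing fraction of the spikes of neuron 2 are preceded, within this window, by exactly $m$ spikes of neuron 1, at lags $d_j+o(1)$.*

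## IV. Relation to Linear Response

Formula (11) breaks down as $c\to0$ and as $c\to1$. It can nevertheless be completed to a formula for the whole transfer function. Let $K(u)$ be the value of $\gamma/|\sin\pi\gamma|$ at input correlation $(1-u)/(1+u)$, and put

$$\bar\rho(c)=\frac{2x}{\sqrt\pi}\int_{u_c}^1K(u)\,\big(e^{-x^2u}-e^{-x^2}\big)\,du,\qquad u_c=\frac{1-c}{1+c}. \tag{13}$$

**Theorem 4.** *For identical neurons,*

$$\sup_{0<c<1}\Big|\frac{\rho(c)}{\bar\rho(c)}-1\Big|\to0 .$$

*In particular, if $c$ varies with $\varepsilon$ at any speed, then*

$$\rho\sim2r\tau\,\Psi\Big(\frac{2cx^2}{1+c}\Big)\quad(c\to0),\qquad\quad \rho\sim\mathrm{erfc}\big(x\sqrt{u_c}\big)\quad(c\to1), \tag{14}$$

*where $\Psi(Y)=\int_0^Y(e^v-1)\,dv/v$.*

At low rates the linear response formula of [2] becomes $4cx^2r\tau$. By (11) and (14), the ratio of $\rho$ to this expression tends to one if and only if $cx^2\to0$. Since $x^2\sim\ln(1/r\tau)$, the small parameter of linear response theory in this limit is $c\ln(1/r\tau)$.

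## V. Asymmetric Correlations

For $c<\min(1,c_1)$ we measure the asymmetry of the central peak by

$$\mathcal A=\lim_{s\downarrow0}\lim_{\varepsilon\to0}\frac{G_{12}-G_{21}}{G_{12}+G_{21}}\Big(\frac{s}{\varepsilon^2}\Big)=\frac{H_2(0)-H_1(0)}{H_2(0)+H_1(0)}. \tag{15}$$

We say that neuron 1 *leads* if $\mathcal A>0$, and that neuron 2 leads if $\mathcal A<0$.

**Theorem 5.**

*(a) If $\tau_1=\tau_2$ and $x_1<x_2$, then $\mathcal A$ increases strictly from 0 to 1 as $c$ goes from 0 to $c_1=x_1/x_2$. So the more active neuron leads.*

*(b) For any pair, $\mathcal A\to(\tau_2-\tau_1)/(\tau_2+\tau_1)$ as $c\to0$. If $c_1<1$, then $\mathcal A\to1$ as $c\uparrow c_1$. Hence the order reverses as $c$ grows whenever $c_1<1$ and $\tau_1>\tau_2$.*

*(c) For any time constants $\tau_1>\tau_2>\tau_3$, there are thresholds and a common pairwise input correlation for which 1 leads 3, 3 leads 2, and 2 leads 1.*

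## VI. Discussion and Conclusions

A narrow, delayed, one-sided correlogram peak is commonly read as evidence of a synapse. Theorem 3 produces such peaks from undelayed common input alone, with latencies that depend on the input correlation.

Deniz and Rotter suggested that correlation asymmetries could shape networks through spike-timing-dependent plasticity. For an antisymmetric exponential learning window, the mean drift of a vanishingly weak synapse is proportional to $G_{12}-G_{21}$, which (9) gives explicitly for windows on the scale of the peak. By Theorem 5, the firing order follows the firing rates when time constants agree. When they differ, it need not follow any ranking, and its sign at weak correlation need not persist at strong correlation.

All these results are asymptotic, and we give no error bound at a fixed firing rate. We have not treated the transition points $c=c_j$, negative $c$, coloured noise or refractoriness.

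## Appendix A: Exact identities and a priori bounds

Constants $C$ do not depend on $\varepsilon$. We drop the index $a$ when only one neuron is involved, and we write $L=1/\varepsilon$.

**Stationary state.** One neuron has the classical stationary density

$$f(v)=\frac{2r}{\varepsilon^2}e^{-\lambda v^2/\varepsilon^2}\int_{\max(v,h-\theta)}^he^{\lambda u^2/\varepsilon^2}du\;\le\;C\varepsilon^{-3}e^{\lambda(\theta^2-v^2)/\varepsilon^2}, \tag{A1}$$

and its normalization gives (2). Started from the product of these laws, the pair has constant marginals. Its state at a given time is almost surely continuous at each initial condition below the thresholds. Krylov-Bogoliubov averaging therefore yields a stationary state, which we extend to all real times.

Spikes are never simultaneous, because a nondegenerate planar diffusion does not hit a given point. The interspike intervals of one neuron are independent and exceed a fixed positive number with probability at least $1/2$. So counts in unit intervals have all moments bounded, uniformly in $\varepsilon\le1$ and in the initial state. Itô's formula then gives (3) for all $C^2$ functions with polynomially bounded derivatives.

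**Free voltage.** Let $U_a(t)=\varepsilon\int_{-\infty}^te^{-\lambda_a(t-s)}dW_a(s)$. Then

$$R(t):=U(t)-V(t)=\theta\int_{(-\infty,t]}e^{-\lambda(t-s)}\,dN(s)\ge0. \tag{A2}$$

At a spike time, $U\ge h$ and $R=U-h+\theta$. Between spikes, $R$ decays at rate $\lambda$.

**Flux bounds.** Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. Apply (3) to $F=\chi((v_1-h_1)/\varepsilon^2)\,\chi((v_2-y)/\varepsilon^2)$. Both terms on the right are nonnegative, and $V\le U$. Hence

$$\nu_1[y,h_2)\le C\varepsilon^{-2}\,P(U_1\ge h_1-\varepsilon^2,\ U_2\ge y-\varepsilon^2),\qquad0\le y\le h_2. \tag{A3}$$

Next take $F=\chi((v_1-h_1)/\varepsilon^2)\,(-S-v_2)_+^3$ with a large fixed $S>\theta_2$. The second term on the right of (3) vanishes, and the left side is at most $r_1$ by (A1). Thus

$$\int v^-\,\nu_1(dv)=O(r_1). \tag{A4}$$

Both bounds also hold with the neurons exchanged.

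**Covariances.** Define

$$g(v)=\frac{2r}{\varepsilon^2}\int_0^ve^{\lambda u^2/\varepsilon^2}\int_{-\infty}^ue^{-\lambda w^2/\varepsilon^2}\,dw\,du .$$

Then $\frac{\varepsilon^2}2g''-\lambda vg'=r$, and Siegert's formula for the rate reads $g(h)-g(h-\theta)=1$. The derivative $g'$ is positive and increasing. By (2),

$$g'(v)\le\frac{Cr}{\varepsilon}e^{\lambda v^2/\varepsilon^2}\le\frac{C}{\varepsilon^2}e^{-\lambda(h^2-v^2)/\varepsilon^2}\qquad(0\le v\le h). \tag{A5}$$

Also $g(h-\theta)\to0$ and, locally uniformly in $z\ge0$,

$$\varepsilon^2g'(h-\varepsilon^2z)\to2be^{-2bz},\qquad g(h-\varepsilon^2z)\to e^{-2bz}. \tag{A6}$$

Since $P(V\ge v)\le e^{-\lambda v^2/\varepsilon^2}$ for $v\ge0$, the bounds (A1) and (A5) give $E|g(V)|=O(r/\varepsilon)$.

By Itô's formula,

$$N(T)-rT=\varepsilon\int_0^Tg'(V)\,dW-g(V(T))+g(V(0)). \tag{A7}$$

This proves the first equality below, and (3) with $F=g_1g_2$ proves the second:

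$$D_{12}=c\,\varepsilon^2E[g_1'(V_1)g_2'(V_2)]=\nu_1(g_2)+\nu_2(g_1)+O(r_1r_2/\varepsilon). \tag{A8}$$

In the same way, $F=g_a^2$ gives $D_{aa}=r_a[1+2g_a(h_a-\theta_a)-2Eg_a(V_a)]\sim r_a$.

## Appendix B: Solution of the wedge problem

In this appendix $b,b^*$ are any vectors in the open quadrant with $\|b\|=\|b^*\|=\kappa$, and $k=\Sigma^{-1}(b+b^*)$. Let $B$ be a Brownian motion with covariance $\Sigma$, put $\mathcal L_0=\frac12\nabla\cdot\Sigma\nabla+b\cdot\nabla$, and define

$$q(z)=P\big(z+b^*t+B(t)\text{ lies in the open quadrant for all }t\ge0\big).$$

**Lemma 1.** *On the quadrant, $e^{k\cdot z}q(z)$ equals the function $p$ of (7). Put $j_1(y)=\frac12\partial_1p(0,y)$ and $j_2(y)=\frac12\partial_2p(y,0)$. For $f\in C_c^2(\mathbb R^2)$,*

$$\int p\,\mathcal L_0f\,dz=\int_0^\infty f(0,y)j_1(y)\,dy+\int_0^\infty f(y,0)j_2(y)\,dy. \tag{B1}$$

*For $\ell>k_2$,*

$$\int_0^\infty e^{-\ell y}j_1(y)\,dy=\frac{\gamma\sin\alpha\,\sin\gamma\varphi_1^*}{T_\gamma(\xi)-\cos\gamma\varphi_1^*},\qquad\xi=\frac{\ell\sin\alpha}{\kappa}-\cos\varphi_1. \tag{B2}$$

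*If $2b_2>k_2$ and $\ell=b_2+\sqrt{b_2^2+2s}$ with $s\ge0$, this equals $H_2(s)$. The same holds with the indices exchanged.*

*Proof.* Use isotropic coordinates, with radius $\varrho=\|z\|$ and angle $\vartheta=\vartheta_1$. The Dirichlet heat kernel of the wedge is [10]

$$\frac{2}{\alpha t}\,e^{-(\varrho^2+\varrho'^2)/2t}\sum_{n\ge1}I_{n\gamma}(\varrho\varrho'/t)\sin n\gamma\vartheta\,\sin n\gamma\vartheta'.$$

Dividing by the free kernel, we find that a Brownian bridge from $z$ to $z'$ of duration $t$ stays in the wedge with probability

$$4\gamma\,e^{-z\cdot\Sigma^{-1}z'/t}\sum_{n\ge1}I_{n\gamma}(\varrho\varrho'/t)\sin n\gamma\vartheta\,\sin n\gamma\vartheta'.$$

Take $z'=z+b^*t+B(t)$ and let $t\to\infty$. Since $z'/t\to b^*$, bounded convergence gives $e^{k\cdot z}q=p$.

The series shows that $\mathcal L_0^\dagger p=0$, and that $p$ is smooth up to the open edges and vanishes there. At the corner, $p=O(\varrho^\gamma)$ and $\nabla p=O(\varrho^{\gamma-1})$. Green's formula gives (B1).

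On the edge $\vartheta=0$ we have $y=\varrho\sin\alpha$ and

$$j_1(y)\,dy=2\gamma\sin\alpha\;e^{\kappa\varrho\cos\varphi_1}\sum_{n\ge1}n\gamma\,I_{n\gamma}(\kappa\varrho)\sin(n\gamma\varphi_1^*)\,\frac{d\varrho}{\varrho}.$$

For $\xi=\cosh\eta>1$ we may integrate term by term, using

$$\int_0^\infty e^{-t\cosh\eta}I_\mu(t)\frac{dt}t=\frac{e^{-\mu\eta}}\mu,\qquad\sum_{n\ge1}e^{-nu}\sin nv=\frac{\sin v}{2(\cosh u-\cos v)}.$$

This proves (B2) for $\xi>1$.

The right side of (B2) is analytic for $\xi>\cos\varphi_1^*$, because $T_\gamma$ is analytic on $(-1,\infty)$ and $\gamma\varphi_1^*<\pi$. The Laplace transform of a nonnegative function is singular at its abscissa of convergence [14]. As $j_1\ge0$, (B2) holds for all $\xi>\cos\varphi_1^*$. Evaluating $k\cdot z$ on the edge gives $k_2\sin\alpha=\kappa(\cos\varphi_1+\cos\varphi_1^*)$, so this range is exactly $\ell>k_2$.

Finally, substituting $\varphi_1=\alpha-\varphi_2$ and $\gamma\varphi_1^*=\pi-\gamma\varphi_2^*$ turns (B2) into (8). ∎

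At $s=0$ the argument of $T_\gamma$ in (8) is $\cos(\pi-\alpha-\varphi_a)$. So $T_\gamma=-\cos\gamma(\pi-\varphi_a)$ there, as used in (10).

## Appendix C: Convergence at the corner

**Lemma 2.** *Let $\varepsilon\to0$, $z_\varepsilon\to z\in\mathbb R^2$ and $c\to c_\infty$. Assume that $0<c_\infty<\min(1,c_1)$, or that the neurons are identical and $0\le c_\infty\le1$. Condition on $U(0)=h-\varepsilon^2z_\varepsilon$. With probability tending to $q(z)$, both $R_a(0)\le\varepsilon^3$. With probability tending to $1-q(z)$, some $R_a(0)\ge\theta_a/2$. Here $q$ is evaluated at $c_\infty$.*

*Proof.* All events used below are determined by the Gaussian process $U$, so the conditioning is meaningful for every $z_\varepsilon$. The reversed process $\tilde U(t)=U(-t)$ is an Ornstein-Uhlenbeck process with drift matrix $\Lambda^*=\Gamma\Lambda\Gamma^{-1}$:

$$\tilde U(t)=\Gamma e^{-\Lambda t}k-\varepsilon^2e^{-\Lambda^*t}z_\varepsilon+\varepsilon Y(t),\qquad Y(t)=B(t)-\Lambda^*\!\int_0^tY(s)\,ds.$$

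For identical neurons $\Lambda^*=\Lambda$ and $k_a=2b_a/(1+c)$, so these coefficients are continuous on $0\le c\le1$.

Since $k>0$ and $\Gamma$ has nonnegative entries, component $a$ of the first term is at most $h_a-\delta\min(t,1)$ for some $\delta>0$. Its initial slope is $-b_a^*$. We obtain three facts.

1. The process $(h-\tilde U(\varepsilon^2s))/\varepsilon^2$ converges in law to $z+b^*s-B(s)$, locally uniformly in $s$.
2. The probability that $\tilde U_a(t)\ge h_a$ for some $t\in[S\varepsilon^2,L]$ tends to zero as first $\varepsilon\to0$ and then $S\to\infty$. For $t\le1$, Brownian scaling reduces this to $\sup_{s\ge S}|B(s)|/s\to0$. For $t\ge1$, it follows from the tightness of $\sup_{t\ge1}|Y(t)|/\sqrt t$.
3. By the same tightness, $(\tilde U_a(t)+\theta_a)e^{-\lambda_at}\le\varepsilon^3$ for all $t\ge L$, with probability tending to one.

Outside the exceptional events in 2 and 3, the last spike of neuron $a$ before $-S\varepsilon^2$ occurred before $-L$. By the remark after (A2), that spike and all earlier ones together contribute at most $\varepsilon^3$ to $R_a(0)$. They contribute at most $2\varepsilon^3$ anywhere in the window $[-S\varepsilon^2,0]$.

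If $U$ stays below both thresholds in the window, there is no further spike, and both $R_a(0)\le\varepsilon^3$. If some $U_a$ exceeds $h_a+2\varepsilon^3$ there, neuron $a$ must fire in the window, and $R_a(0)\ge\theta_a/2$. The coordinate minima of the limit in 1 have no atom at zero. Letting $S\to\infty$ finishes the proof. ∎

**Proof of Theorem 1.** The density of $z=(h-U(0))/\varepsilon^2$ is

$$\varepsilon^2\mathcal N\exp\big(k\cdot z-\tfrac12\varepsilon^2z\cdot\Gamma^{-1}z\big)\le\varepsilon^2\mathcal Ne^{k\cdot z}, \tag{C1}$$

and $Z=z+R(0)/\varepsilon^2$. For $f\in C_c(\mathbb R^2)$, Lemma 2 gives $E[f(Z)\mid z]\to f(z)q(z)$. Since $R\ge0$, this expectation vanishes outside a set $\{z_1,z_2\le C\}$, on which $e^{k\cdot z}$ is integrable. Dominated convergence and Lemma 1 give the theorem. ∎

**Proof of Theorem 2.** Every step, like the preceding proof, allows $c$ to converge within $(0,\min(1,c_1))$. This gives the local uniformity. We use only $k_1,k_2>0$, so the neurons may be exchanged.

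*Step 1: the flux near the corner.* Apply (3) to $F(v)=f((h-v)/\varepsilon^2)$ with $f\in C_c^2$. For small $\varepsilon$, $F$ vanishes on both reset lines. By Theorem 1 the left side is $\mathcal N(\int p\,\mathcal L_0f+o(1))$. By (B1), the rescaled total flux converges vaguely to a measure on the two edges with no atom at the corner. Hence the two fluxes converge separately: the image of $\nu_1/\mathcal N$ under $v\mapsto(h_2-v)/\varepsilon^2$ tends vaguely to $j_1(y)\,dy$.

*Step 2: the flux far from the corner.* We claim that

$$\lim_{S\to\infty}\limsup_{\varepsilon\to0}\ \mathcal N^{-1}\!\int_0^{h_2-S\varepsilon^2}g_2'(v)\,\nu_1[v,h_2)\,dv=0. \tag{C2}$$

From $b_2=\lambda_2(\Gamma k)_2$ we get

$$2b_2-k_2=2\lambda_2\Gamma_{12}k_1>0. \tag{C3}$$

Fix $\delta>0$ with $\lambda_2\delta<2b_2-k_2$. For $v=h_2-\varepsilon^2y\ge h_2-\delta$, the bounds (A3), (A5) and (C1) give

$$g_2'(v)\,\nu_1[v,h_2)\,|dv|\le C\mathcal N\,e^{-(2b_2-k_2-\lambda_2\delta)y}\,dy .$$

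This settles that part of the integral.

For $0\le v\le h_2-\delta$, minimize $\frac12u\cdot\Gamma^{-1}u$ over $u_1\ge h_1$, $u_2\ge v$. The first component of $\Gamma^{-1}(h_1,v)$ is at least $k_1>0$, so the minimum has $u_1=h_1$. The Gaussian Chernoff bound, (A3) and (A5) then bound the integrand by $C\varepsilon^{-4}e^{-J(v)/\varepsilon^2}$, where

$$J(v)=\lambda_1h_1^2+\frac{\Gamma_{11}}{2\det\Gamma}\Big(v-\frac{\Gamma_{12}}{\Gamma_{11}}h_1\Big)_+^2+\lambda_2(h_2^2-v^2).$$

The derivative $J'$ is convex, with $J'(0)=0$ and $J'(h_2)=k_2-2b_2<0$. So $J$ decreases strictly to $J(h_2)=h\cdot k/2$, which proves (C2). Since $J(0)=\lambda_1h_1^2+\lambda_2h_2^2$, we also see that $r_1r_2/\mathcal N$ is exponentially small.

*Step 3: the covariance.* The integral in (C2) dominates the part of $\nu_1(g_2^+)$ coming from $v<h_2-S\varepsilon^2$. By (A4), $\nu_1(g_2^-)=O(r_1r_2/\varepsilon)$. Step 1, (A6) and Lemma 1 now give

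$$\nu_1(g_2)/\mathcal N\to\int_0^\infty e^{-2b_2y}j_1(y)\,dy=H_2(0).$$

With (A8) this proves (10).

*Step 4: the correlogram.* Let $\psi(v)=E_ve^{-sT/\varepsilon^2}$, where $T$ is the first spike time of neuron 2. By the strong Markov property,

$$G_{12}(s/\varepsilon^2)=\frac{\nu_1(\psi)}{1-\psi(h_2-\theta_2)}.$$

On the scale $\varepsilon^2$, the distance to threshold converges to a Brownian motion with drift $b_2$. Hence $\psi(h_2-\varepsilon^2y)\to\exp[-(b_2+\sqrt{b_2^2+2s})\,y]$ locally uniformly.

From $v>0$, the probability of reaching $h_2$ before 0 is $\int_0^ve^{\lambda_2u^2/\varepsilon^2}du\big/\int_0^{h_2}e^{\lambda_2u^2/\varepsilon^2}du$, which is at most $2g_2(v)/g_2(h_2)$. As $\psi$ is increasing, $\psi\le Cg_2^++\psi(0)$. Further,

$$\psi(0)\,P(V_2\ge0)\le E\int_0^\infty e^{-st/\varepsilon^2}dN_2=r_2\varepsilon^2/s,$$

and $P(V_2\ge0)\to1/2$ because $ER_2=\theta_2r_2/\lambda_2=o(\varepsilon)$. Thus $\psi(0)=O(r_2)$ and $\psi(h_2-\theta_2)\to0$. Steps 1 and 2 therefore apply to $\psi$, and Lemma 1 gives (9). ∎

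## Appendix D: Proof of Theorem 3

*Step 1: long lags do not contribute.* By (A7),

$$\mathcal C(0,L]=\nu_1(g_2)+r_1r_2L-\int E_v\,g_2(V_2(L))\,\nu_1(dv).$$

Started from $v$, the voltage $V_2(L)$ is at most $h_2e^{-\lambda_2L}$ plus a centred Gaussian of variance at most $\varepsilon^2/2\lambda_2$. Its negative part has mean at most $C(1+v^-)$, by the moment bound on counts. So (A4) and (A5) make the last term $O(r_1r_2/\varepsilon)$. Negative lags are treated in the same way, and (A8) gives

$$D_{12}=\mathcal C[-L,L]+o(r_2). \tag{D1}$$

*Step 2: the free voltage of neuron 1 around a spike of neuron 2.* Put $A=h_2\Gamma_{12}/\Gamma_{22}=h_1c/c_1$. Gaussian regression gives

$$\bar u(s):=E[U_1(s)\mid U_2(0)=h_2]=\begin{cases}Ae^{\lambda_2s},&s\le0,\\Ae^{-\lambda_1s},&s\ge0.\end{cases}$$

Fix $0<\delta<h_1/2$. Let $\mathcal B$ be the event that $U_2(t)\ge h_2$ and $|U_1(t+s)-\bar u(s)|>\delta$ for some $t\in[0,1]$ and $|s|\le L$.

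The residual $Y(t,s)=U_1(t+s)-\bar u(s)U_2(t)/h_2$ is uncorrelated with $U_2(t)$ and has variance at most $\varepsilon^2\Gamma_{11}$. Let $\eta>0$. On $\mathcal B$, either $U_2(t)\ge h_2(1+\delta/2A)$, or for one choice of sign

$$U_2(t)\pm\eta Y(t,s)\ge h_2+\eta\delta/2 .$$

Choose $\eta$ so small that $(h_2+\eta\delta/2)^2/(\Gamma_{22}+\eta^2\Gamma_{11})>h_2^2/\Gamma_{22}$.

The Borell-TIS inequality [15] says that the supremum of a centred Gaussian field with variances at most $\sigma^2$ exceeds its mean by $u$ with probability at most $e^{-u^2/2\sigma^2}$. On each of the $O(L)$ unit squares in $(t,s)$, the mean suprema of our fields are $O(\varepsilon)$. Hence

$$P(\mathcal B)\le e^{-x_2^2-\delta'/\varepsilon^2}\quad\text{for some }\delta'>0.$$

By (A1), a bound of this form still holds after we add to $\mathcal B$ the event $R_1(1-L)>S$, with $S$ large and fixed. Hölder's inequality, with a high moment of the counts, then gives

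$$E\big[N_2[0,1]\,(1+N_1[-L,L+1]);\ \mathcal B\big]=o(r_2). \tag{D2}$$

*Step 3: the spikes of neuron 1.* Suppose that $\mathcal B$ fails and neuron 2 fires at $t\in[0,1]$. Then $U_1(t+\cdot)$ is within $\delta$ of $\bar u$ on $[-L,L]$. Neuron 1 cannot fire in this window before $\bar u$ reaches $h_1/2$, and by then $R_1=o(1)$.

Consider first the idealized case $U_1=\bar u$ with no initial residual. After spikes at $-d_1,\dots,-d_{j-1}$, the voltage is

$$\bar u(s)-\theta_1\sum_{i<j}e^{-\lambda_1(s+d_i)} .$$

It has positive derivative for $s<0$. By (12) it reaches $h_1$ at $s=-d_j$ if $j\le m$. For $j=m+1$ it is still below $h_1$ at $s=0$, because $c<c_{m+1}$, and it then relaxes monotonically to zero.

All $m$ crossings are transversal, and the last segment stays a positive distance below threshold. By induction on $j$, for small $\delta$ and $\varepsilon$ the actual neuron fires exactly $m$ times in $[t-L,t+L]$, at times arbitrarily close to $t-d_j$. Together with (D1) and (D2), this proves the theorem. ∎

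## Appendix E: Proof of Theorem 4

Rescale so that $\lambda=h=1$ and $\varepsilon=1/x$. It suffices to prove $\rho\sim\bar\rho$ along sequences with $x\to\infty$ and $c\to c_\infty\in[0,1]$.

The kernel $K$ is continuous and positive on $(0,1)$. It satisfies $K(u)\sim1/(2\sqrt u)$ as $u\to0$ and $K(u)\sim1/(1-u)$ as $u\to1$. Inserting these in (13) shows that $\bar\rho$ has the asymptotic form (11) if $0<c_\infty<1$, and the forms (14) otherwise. Theorem 2 settles the first case. It remains to prove (14) for $\rho$, and we use the first equality in (A8).

**The case $c\to1$.** Put $w(z)=\frac12\varepsilon^2g'(1-\varepsilon^2z)$. Then

$$D_{12}=4cx^2E[w(Z_1)w(Z_2)].$$

The function $w$ is decreasing, tends to $e^{-2z}$, and is at most $Ce^{-3z/2}$ on $[0,x^2/2]$. With $z_a=(1-U_a)/\varepsilon^2$ we have $w(Z_a)\le w(z_a^+)$. By (A5), $Ew(z_a^+)=O(r)$. So the event $\max_az_a>x^2/2$ contributes $O(x^3e^{-7x^2/4})$, which is negligible against $r\,\mathrm{erfc}(x\sqrt{u_c})$.

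The variables $\zeta=z_1-z_2$ and $s=(z_1+z_2)/2$ are independent. The first is centred Gaussian with variance $(1-c)x^2$. The second has density

$$\sqrt{\frac{2}{\pi(1+c)}}\;\frac{e^{-x^2(1+u_c)}}{x}\;\omega(s),\qquad\omega(s)=\exp\frac{4s-2s^2/x^2}{1+c}.$$

Let $\Xi(\zeta)$ be the integral of $\omega(s)\,E[w(Z_1)w(Z_2)\mid z]$ over those $s$ with $\max_az_a\le x^2/2$. For $c\ge3/5$ the integrand is at most $Ce^{-(|z_1|+|z_2|)/4}$, so $\Xi(\zeta)\le Ce^{-|\zeta|/8}$.

At $c_\infty=1$ we have $q(z)=(1-e^{-2\min_az_a})_+$. Lemma 2 and dominated convergence give, locally uniformly in $\zeta$,

$$\Xi(\zeta)\to\int_{|\zeta|/2}^\infty e^{-2s}\big(1-e^{|\zeta|-2s}\big)\,ds=\tfrac14e^{-|\zeta|}.$$

The density of $\zeta$ decreases in $|\zeta|$. Hence $E[e^{-|\zeta|/8};|\zeta|>S]\le Ce^{-S/8}Ee^{-|\zeta|}$ for $S\ge1$, whatever the variance. It follows that $E\,\Xi(\zeta)\sim\frac14Ee^{-|\zeta|}$, and so

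$$\rho\sim e^{-x^2u_c}\,Ee^{-|\zeta|}.$$

Finally, $Ee^{-|\zeta|}=e^{y^2}\mathrm{erfc}\,y$ with $y^2=(1-c)x^2/2\sim x^2u_c$. The logarithm of $e^{y^2}\mathrm{erfc}\,y$ is Lipschitz in $\ln y$, so $\rho\sim\mathrm{erfc}(x\sqrt{u_c})$.

**The case $c\to0$.** Put $y=U/\varepsilon$, $\eta=2c/(1+c)$ and $Y=\eta x^2$. With $\Phi=(1+\mathrm{erf})/2$, we have $\varepsilon g'(\varepsilon y_a)=2\sqrt\pi\,r\,e^{y_a^2}\Phi(y_a)$. The density of $y$, multiplied by $e^{y_1^2+y_2^2}$, is

$$\frac1{\pi\sqrt{1-c^2}}\exp\Big(\eta y_1y_2-\frac{c^2(y_1-y_2)^2}{1-c^2}\Big). \tag{E1}$$

Let $M=\int_{[0,x]^2}e^{\eta y_1y_2}dy=\Psi(Y)/\eta$. We show that $D_{12}\sim4cr^2M$, which is (14).

*Upper bound.* Use $g'(V_a)\le g'(\min(U_a,1))$. Write $y_a=y_a^\circ+e_a$, where $y_a^\circ$ is the nearest point of $[0,x]$. Then

$$\varepsilon g'(V_a)\le2\sqrt\pi\,r\,e^{y_a^2}\,e^{-2xe_a^+-e_a^2},\qquad y_1y_2\le y_1^\circ y_2^\circ+\sum_a\big(xe_a^++\tfrac12e_a^2\big).$$

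Since $\eta\le1$,

$$D_{12}\le\frac{4cr^2}{\sqrt{1-c^2}}\int_{\mathbb R^2}e^{\eta y_1^\circ y_2^\circ}\prod_ae^{-xe_a^+-e_a^2/2}\,dy .$$

For $0\le s\le\eta x$, let $I=\int_0^xe^{sv}dv\ge x$, so that $e^{sx}=1+sI$. Then

$$\int_{\mathbb R}e^{sy_a^\circ}\,e^{-xe_a^+-e_a^2/2}\,dy_a\le I+2+e^{sx}/x\le(1+\eta+3/x)\,I .$$

Applying this in each variable gives $D_{12}\le(1+o(1))\,4cr^2M$.

*Lower bound.* Let $\mu$ be the probability measure $e^{\eta y_1y_2}dy/M$ on $[0,x]^2$, and fix $S>1$. Given one coordinate, the density of the other is increasing and at most $\eta x+1/x$. So $\mu$ concentrates on $[S,x-S/x]^2$.

Next, $c|y_1-y_2|\to0$ in $\mu$-probability. Along subsequences with $Y$ bounded, this holds because $cx\to0$. If $Y\to\infty$, then $M\sim x^2e^Y/Y^2$, so the set $\min_ay_a<x(1-Y^{-1/2})$ has measure $O(Y^2e^{-\sqrt Y})$. Off that set, $c|y_1-y_2|\le c/\sqrt\eta\to0$.

The reversed path $\tilde U_a(t)=U_a(0)e^{-t}+\text{noise}$ is increasing in $U_a(0)$. The proof of Lemma 2, applied at $z=(S,S)$, therefore shows that both $R_a(0)\le\varepsilon^3$ with conditional probability at least $1-2e^{-2S}-o(1)$, uniformly for $y\in[S,x-S/x]^2$. On that event,

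$$\varepsilon g'(V_a)\ge(1-o(1))\,2\sqrt\pi\,r\,e^{y_a^2}\,\Phi(S-1).$$

By (E1), $\liminf D_{12}/(4cr^2M)\ge(1-2e^{-2S})\,\Phi(S-1)^2$. Let $S\to\infty$. ∎

## Appendix F: Proof of Theorem 5

(a) Equal time constants give $b^*=b$. Put $\chi_a=\pi/2-\varphi_a$. The denominators in (10) are $2\sin(\gamma\pi/2)\sin\gamma\chi_a$, and the two numerators agree. Hence $H_2(0)/H_1(0)=\sin\gamma\chi_1/\sin\gamma\chi_2$.

Write $\chi_1=\omega+\beta$ and $\chi_2=\omega-\beta$, where $\omega=\frac12\arccos c$. From $\cos\chi_1/\cos\chi_2=x_1/x_2$ we obtain

$$\mathcal A=\frac{\tan\gamma\beta}{\tan\gamma\omega},\qquad\tan\beta\,\tan\omega=\frac{x_2-x_1}{x_2+x_1}.$$

As $c$ increases from 0 to $c_1$, the ratio $t=\beta/\omega$ increases from a value in $(0,1)$ to 1, and $y=\gamma\omega=\pi(\gamma-1)/2$ decreases from $\pi/2$. The function $\tan(ty)/\tan y$ increases in $t$. It decreases in $y$, because $v/\sin v$ increases on $(0,\pi)$. This gives the monotonicity and both limits.

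(b) We have

$$(1-e^{-2b_1^*z_1})(1-e^{-2b_2^*z_2})\le q(z)\le1-e^{-2b_1^*z_1}.$$

The lower bound is Slepian's inequality [15]: raising the covariances of a Gaussian family, at fixed variances, raises the probability that all its members stay above given levels. Therefore

$$b_1^*e^{k_2y}(1-e^{-2b_2^*y})\le j_1(y)\le b_1^*e^{k_2y}.$$

Integrate against $e^{-2b_2y}$, and use (C3) and $b_1^*=k_1/2+\lambda_2\Gamma_{12}k_2$. This gives

$$\frac{b_2^*}{b_2^*+\lambda_2\Gamma_{12}k_1}\le\frac{H_2(0)}{\tau_2/(4\Gamma_{12})+k_2/(2k_1)}\le1, \tag{F1}$$

and the same with the indices exchanged. Note that $b_2^*\ge k_2/2$.

If $c\,(k_1/k_2+k_2/k_1)\to0$, then (F1) gives $H_a(0)\sim\tau_a/(4\Gamma_{12})$. This proves the first limit. If instead $k_1/k_2\to0$ while $c$ stays away from zero, then $H_2(0)\to\infty$ and $H_1(0)$ stays bounded. This proves the second.

(c) Take $c$ small and $x_1/x_2=x_2/x_3$. Choose this ratio so that the critical value (5) of the pair $(1,3)$ lies just above $c$. The ratio is then of order $\sqrt c$.

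For the pairs $(1,2)$ and $(2,3)$, both the critical value and $k_1/k_2$ are of order $\sqrt c$. The first case after (F1) applies, so 2 leads 1 and 3 leads 2 once $c$ is small enough. Fix such a $c$. For the pair $(1,3)$, the second case applies as its critical value decreases to $c$, so 1 leads 3. ∎

## Appendix G: The constant of Dębicki, Ji and Rolski

Take $b^*$ proportional to $(1,1)$ in Appendix B, and let $Z(t)=z+bt+B(t)$. The constant in Theorems 2.1 and 2.3 of [9], for drift vector $b$, is $\tilde{\mathcal H}=\lim_{S\to\infty}\lim_{T\to\infty}\mathcal H(T,S)/T$, where

$$\mathcal H(T,S)=\int_{\mathbb R^2}e^{k\cdot z}\,P\big(\exists\,t_1,t_2:\ \min_at_a\in[0,T],\ |t_1-t_2|\le S,\ Z_1(t_1)<0,\ Z_2(t_2)<0\big)\,dz .$$

By [9], both quantities are finite on the range of $c$ in which $\tilde{\mathcal H}$ enters those theorems. On that range,

$$\tilde{\mathcal H}=\gamma\sqrt{1-c^2}\,\sum_{a=1}^2\frac1{|\cos\gamma(\pi-\varphi_a)|}. \tag{G1}$$

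*Proof.* The measure $e^{k\cdot z}dz$ is invariant for $Z$, with reversed drift $b^*$. It defines a stationary $\sigma$-finite measure $Q$ on two-sided paths, whose coordinates tend to $+\infty$ in both time directions. Let $\sigma$ be the first exit time from the quadrant. Then $Q(Z(t)\in dz,\ \sigma>t)=p(z)\,dz$.

On $\{\sigma<\infty\}$, stationarity factors $Q$ into Lebesgue measure for $\sigma$ and a measure $Q^0$ for the path seen from $\sigma$. By Dynkin's formula and (B1), the exit point has densities $j_1,j_2$ under $Q^0$.

Let $E_S\subset\mathbb R$ be the bounded set of values of $\min_at_a$ over pairs with $|t_1-t_2|\le S$ and both $Z_a(t_a)<0$. Then $\mathcal H(T,S)=\int|E_S-[0,T]|\,dQ^0$. For $T\ge1$, the integrand divided by $T$ is at most $2|E_S-[0,1]|$, so $\mathcal H(T,S)/T\to Q^0(E_S\ne\emptyset)$. Letting $S\to\infty$ gives the $Q^0$-measure of the paths on which both coordinates become negative:

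$$\tilde{\mathcal H}=\int_0^\infty e^{-2b_2y}j_1(y)\,dy+\int_0^\infty e^{-2b_1y}j_2(y)\,dy .$$

Since (B2) diverges as $\ell\downarrow k_2$, and likewise for $j_2$, finiteness forces $2b_a>k_a$. Lemma 1 with $\varphi_a^*=\alpha/2$ now gives (G1). ∎

## References

[1] I. Lampl, I. Reichova and D. Ferster, Neuron 22, 361 (1999); J. F. A. Poulet and C. C. H. Petersen, Nature 454, 881 (2008).

[2] J. de la Rocha, B. Doiron, E. Shea-Brown, K. Josić and A. Reyes, Nature 448, 802 (2007); E. Shea-Brown, K. Josić, J. de la Rocha and B. Doiron, Phys. Rev. Lett. 100, 108102 (2008).

[3] T. Deniz and S. Rotter, *Solving the 2-dimensional Fokker-Planck equation for strongly correlated neurons*, arXiv:1604.03619.

[4] R. D. Vilela and B. Lindner, arXiv:0912.2336; R. Rosenbaum, F. Marpeau, J. Ma, A. Barua and K. Josić, arXiv:1011.0669; T. Deniz and S. Rotter, arXiv:1609.00900.

[5] R. Moreno-Bote and N. Parga, Phys. Rev. Lett. 96, 028101 (2006).

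[6] T. Tchumatchenko, A. Malyshev, T. Geisel, M. Volgushev and F. Wolf, Phys. Rev. Lett. 104, 058102 (2010).

[7] Y. Burak, S. Lewallen and H. Sompolinsky, *Stimulus-dependent correlations in threshold-crossing spiking neurons*, arXiv:0902.2037.

[8] Y. Zhou and Y. Xiao, *Tail asymptotics for the extremes of bivariate Gaussian random fields*, arXiv:1504.07717.

[9] K. Dębicki, L. Ji and T. Rolski, *Exact asymptotics of component-wise extrema of two-dimensional Brownian motion*, arXiv:2003.02954.

[10] H. S. Carslaw and J. C. Jaeger, *Conduction of Heat in Solids* (Oxford, 1959); S. Iyengar, SIAM J. Appl. Math. 45, 983 (1985); A. Metzler, Stat. Probab. Lett. 80, 277 (2010). See also L. C. G. Rogers and L. Shepp, J. Appl. Probab. 43, 880 (2006), and H. Shan, R. Moreno-Bote and J. Drugowitsch, arXiv:1907.03341.

[11] J. Pickands III, Trans. Amer. Math. Soc. 145, 51 (1969).

[12] L. Paninski, J. Comput. Neurosci. 21, 71 (2006).

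[13] J. B. Keller, J. Opt. Soc. Am. 52, 116 (1962).

[14] D. V. Widder, *The Laplace Transform* (Princeton, 1941), Ch. II, §5.

[15] R. J. Adler and J. E. Taylor, *Random Fields and Geometry* (Springer, 2007), Ch. 2.
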